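# Perfect Line Search Slows Down Evolution Strategies on p-Norms with p < 2

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On the sphere function, choosing the learning rate of an Evolution Strategy by a cost-free perfect half-line search can only help. We ask whether this remains true when the Euclidean norm is replaced by another $p$-norm, and find that the sphere is the borderline case.

For fixed population size and every step-size rule, we prove that the convergence rate with perfect line search in dimension $n$ has order $1/n$ for $p\ge2$, and order $n^{-p/(2p-2)}$ for $1<p<2$. In the second range, the same strategy with learning rate one and a suitable step-size reaches at least the order $n^{-2/p}$. The line search therefore loses a power of the dimension, and this power is unbounded as $p$ approaches one. The cause is a loss of symmetry: from any starting point, the mean concentrates on a bounded number of coordinates.

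## KEYWORDS

Evolution Strategy, line search, convergence rate, Random Pursuit

## 1 INTRODUCTION

We consider a $(\mu/\mu,\lambda)$ Evolution Strategy (ES) minimizing $f(x)=\|x\|_p$ on $\mathbb R^n$, where $1<p<\infty$. Given a mean $X_t\ne0$ and a step-size $\sigma_t>0$, it draws independent vectors $U^1,\dots,U^\lambda\sim\mathcal N(0,I_n)$. A permutation $\varphi$ sorts them by increasing $f(X_t+\sigma_tU^j)$, and the new mean is

$$X_{t+1}=X_t+\kappa_{t+1}\sigma_tS,\qquad S=\sum_{j=1}^\lambda w_jU^{\varphi(j)}.$$

The weights sum to one and satisfy $w_1\ge\dots\ge w_\mu>0$ and $w_j=0$ for $j>\mu$. The usual learning rate is $\kappa_{t+1}=1$. *Perfect line search* instead takes the minimizer of $f(X_t+\kappa\sigma_tS)$ over $\kappa\ge0$. A *step-size rule* is any choice of $\sigma_t$ as a measurable function of the past.

We charge nothing for the line search. We denote by $\underline{\mathrm{CR}}$ and $\overline{\mathrm{CR}}$ the lower and upper limits, as $t\to\infty$, of

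$$-\frac1{\lambda t}\ln\frac{\|X_t\|}{\|X_0\|}.$$

They do not depend on the norm used in this expression.

Gissler, Auger and Hansen [4] introduced this line search into the ES with recombination. They showed that it is compatible with scaling-invariant objectives, computed its convergence rate on the sphere, and measured gains of up to about 70% over $\kappa=1$. On the sphere, all points of a level set are equivalent, so the best single step is also best in the long run. The $p$-norms are the nearest family in which this argument fails. Does the line search still help on them?

Let $q=p/(p-1)$. We prove that with perfect line search, for large $n$ and every step-size rule, almost surely

$$c\,n^{-\max(1,q/2)}\le\underline{\mathrm{CR}}\le\overline{\mathrm{CR}}\le C\,n^{-\max(1,q/2)}.\tag{1}$$

For $p<2$, learning rate one achieves $\underline{\mathrm{CR}}\ge c\,n^{-2/p}$, which is of strictly larger order. For $p=1.1$, for example, the two orders are $n^{-5.5}$ and about $n^{-1.82}$.

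The exponent has a simple heuristic explanation. For $p<2$, the gradient shrinks small coordinates faster, in relative terms, than large ones. Suppose one coordinate is left at size $1$ and the others have size $s$. The line search keeps reducing $s$ until their contribution $ns^{2p-2}$ to the squared gradient is of order one. Their total curvature $ns^{p-2}$ is then of order $n^{q/2}$, and the step length is its inverse.

The closest earlier bounds concern line searches in uniformly random directions, known as Random Pursuit. Jägersküpper [6] showed that its rate is at most of order $1/n$. Stich, Müller and Gärtner [9] attain this order on well-conditioned strongly convex functions with Lipschitz gradient, a class that excludes our functions. We know of no earlier upper bound on the rate below $1/n$ for $p$-norms.

Without line search, linear convergence of ES has been analyzed on scaling-invariant functions [10] and through local quadratic models [3]. Loss of progress on ridges built into the objective is also well documented [1, 5]. For stochastic gradient descent on least squares, exact line search can be arbitrarily slower than the best constant learning rate when the data are anisotropic [2]. Here the objective treats all coordinates alike, and the algorithm creates the anisotropy itself.

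Section 2 analyzes one iteration and proves the lower bound in Eq. (1) for $p<2$. Section 3 proves the matching upper bound. Section 4 treats learning rate one and the case $p\ge2$, and Section 5 concludes.

**Notations.** The Euclidean norm is $\|\cdot\|$, and $\mathcal N$ is a standard Gaussian vector. Positive constants $c,C$ may change from line to line. They depend only on $p,\lambda,\mathbf w$ and on auxiliary constants already fixed. We write $a\asymp b$ for $cb\le a\le Cb$, and always take $n$ large in terms of these constants. A quantity is $O(n^{-\infty})$ if it is $O(n^{-k})$ for every $k$, uniformly in the current mean and step-size. An event with such a probability is called *rare*.

## 2 ONE ITERATION WITH PERFECT LINE SEARCH

We write one iteration from mean $x$ with step-size $\sigma$ as $X'=x+TV$, where $V=S/\|\mathbf w\|$ and $T\ge0$. For each fixed permutation $\pi$, the vector $V^\pi=\sum_jw_jU^{\pi(j)}/\|\mathbf w\|$ is standard Gaussian. Since $V$ is one of these vectors,

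$$\mathbb E\,h(V)\le\lambda!\;\mathbb E\,h(\mathcal N)\qquad\text{for every }h\ge0.\tag{2}$$

We use this throughout to transfer moment and tail bounds to $V$.

Let $\theta$ be the angle between $x$ and $V$. For any learning rate,

$$\ln\frac{\|x\|}{\|X'\|}\le-\ln\sin\theta\le\cot^2\theta,\qquad \mathbb E\cot^4\theta\le Cn^{-2}.$$

This is the argument of [6], and it gives $\overline{\mathrm{CR}}\le C/n$ for every learning rate rule. With perfect line search we also have $\|X'\|_p\le\|x\|_p$. For fixed $n$, the increments of the logarithm of any norm therefore have uniformly bounded second moments.

Put $\langle b\rangle_t=\frac1t\sum_{k<t}b(X_k)$. Suppose that the increments of a function $H$ have uniformly bounded second moments, and that $\mathbb E H(X')-H(x)\le b(x)$ for all $x$ and $\sigma$. The strong law for martingales gives, almost surely as $t\to\infty$,

$$\frac{H(X_t)-H(X_0)}t\le\langle b\rangle_t+o(1).\tag{3}$$

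If $H$ is bounded, the left side tends to zero.

Let $F=\|\cdot\|_p^p/p$ and $g=\nabla F(x)$, and define $\zeta$ and $s$ by

$$\zeta=-\langle g,V\rangle/\|g\|,\qquad \|g\|^2=ns^{2p-2}.$$

With probability at least $c$, all samples satisfy $\langle g,U^j\rangle\le-\|g\|$. In that case $\zeta\ge1$, whatever the ranking.

### 2.1 Length of the Step

Until the end of Section 3, we assume $1<p<2$. By scaling and symmetry we take $1=x_1\ge x_i\ge0$ for all $i$. Quantities evaluated at $X_t$ refer to this normalization. Let $h_i(r)=(x_i+r)^{p-2}$, and let $\tau$ be the unique solution of

$$\tau\sum_ih_i(\tau)=\|g\|.$$

We set

$$P=\|x\|_p^p,\qquad\omega=\frac\tau{\|g\|},\qquad\delta=\frac{\tau\|g\|}P,\qquad\eta=\frac{\tau\sqrt n}s.$$

We will see that $\tau$ is the typical value of $T$, that $\delta$ measures the relative progress in $F$, and that $\omega$ measures the drift of the largest coordinate.

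At least half of the $x_i$ are at most $Cs$. Hence $r\sum_ih_i(r)\ge cnrs^{p-2}$ for $r\le s$, while $r\sum_ih_i(r)\le nr^{p-1}$ always holds. Together with the power mean inequality, this gives

$$\begin{gathered}1\le P\le\|g\|^2\le n,\qquad ns^p\le P,\qquad n^{-1/(p-1)}\le\tau\le Cs/\sqrt n,\\ \omega\le\tau,\qquad\omega\le\eta/n\le C/n,\qquad\tau^2\le Cs^p\omega.\end{gathered}\tag{4}$$

In particular, an error $O(n^{-\infty})$ is smaller than any fixed power of $\tau$, $\omega$ or $s$.

The function $\gamma(y)=\operatorname{sgn}(y)|y|^{p-1}$ satisfies

$$|\gamma(y+u)-\gamma(y)|\le C|u|(|y|+|u|)^{p-2}\le C|u|^{p-1}.\tag{5}$$

The derivative of $r\mapsto F(x+rV)$ is $\psi(r)-\|g\|\zeta$, where

$$\psi(r)=\sum_i\big(\gamma(x_i+rV_i)-g_i\big)V_i.$$

Every term of $\psi$ is nondecreasing, and $\psi(T)=\|g\|\zeta_+$.

**Lemma 2.1.**

*(i) There is an event $\mathcal G$ with rare complement, depending only on coordinates $3,\dots,n$ of the samples, with the following property. On $\mathcal G$, for every direction $V^\pi$, the sum of the terms $i\ge3$ of $\psi$ has derivative at least $c\,\omega^{-1}(1+r/\tau)^{p-2}$ for all $r\ge0$. Consequently $T\le C\tau(1+|\zeta|)^{1/(p-1)}$ on $\mathcal G$, and $\mathbb ET^k\le C\tau^k$ for each fixed $k$.*

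*(ii) For each $a>0$ there is $c_a>0$ such that, except with probability $a$, we have $\psi(c_a\tau)\le\|g\|/2$ for every direction $V^\pi$. If this holds and $\zeta\ge1$, then $T\ge c_a\tau$.*

*(iii) On an event $\mathcal A$ of probability at least $c$, we have $T\ge c\tau$ and $\|X'\|_p^p\le P(1-c\delta)$. Moreover, $\mathbb E[T^2\langle e,V\rangle^2]\ge c\tau^2\|e\|^2$ for all $e\in\mathbb R^n$.*

*Proof.* (i) The numbers $\omega h_i(\tau)$ sum to one, and each is at most $\tau^{p-1}/\|g\|\le Cn^{-p/2}$. Let $\mathcal G$ be the event that

$$\sum_{i\ge3}\omega h_i(\tau)\min\big((V_i^\pi)^2,1\big)\ge\tfrac13\quad\text{for all }\pi.$$

Its complement is rare by Hoeffding's inequality. The bound on the derivative follows from

$$v^2|x_i+rv|^{p-2}\ge\min(v^2,1)\,h_i(\tau)(1+r/\tau)^{p-2}.$$

Integrating it bounds $T$ on $\mathcal G$. Outside $\mathcal G$ we use $T\le2\|x\|_p/\|V\|_p\le2n/\|V\|$.

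(ii) For $r\le\tau$, Eq. (5) gives $\mathbb E\psi(r)\le Cr\sum_ih_i(r)\le C(r/\tau)^{p-1}\|g\|$. Apply Markov's inequality.

(iii) Intersect $\{\zeta\ge1\}$ with the event in (ii), for a small constant $a$. There the slope of $F$ along $V$ is at most $-\|g\|/2$ on $[0,c_a\tau]$. The last claim follows because, by Eq. (2), $|\langle e,V\rangle|\le a'\|e\|$ has probability at most $Ca'$. □

### 2.2 Lower Bound on the Convergence Rate

When many coordinates are very close to zero, $\eta$ is small and the steps are unusually short. The next lemma shows that the steps then spread these coordinates out.

**Lemma 2.2.** *There is a function $\Theta$, homogeneous of degree $2p-2$ and invariant under permutations and sign changes, such that $\Theta(x)\asymp s^{2p-2}$ and*

$$\Theta(X')\ge\Theta(x)(1+Y/n),$$

*where $Y\le1$, $\mathbb E|Y|\le C$ and $\mathbb EY\ge c-C\eta^2$.*

*Proof.* For $y\in\mathbb R^2$, differentiation gives

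$$\Delta\|y\|_p^{2p-2}\ge c|y_1y_2|^{p-2}-C\|y\|^{2p-4},\qquad\Delta\|y\|^{2p-2}=(2p-2)^2\|y\|^{2p-4}.$$

Thus, for a large constant $A$, the function $W(y)=\|y\|_p^{2p-2}+A\|y\|^{2p-2}$ satisfies

$$\Delta W\ge c|y_1y_2|^{p-2},\qquad\|\nabla W\|\le C\|y\|^{2p-3}.$$

Its weak second derivatives are locally integrable. We define $\Theta(x)=n^{-2}\sum_{i\ne j}W(x_i,x_j)$.

Let $\bar\Theta(r)=\mathbb E\,\Theta(x+r\mathcal N)$. The heat equation and Jensen's inequality give

$$\bar\Theta'(r)=r\,\mathbb E\,\Delta\Theta(x+r\mathcal N)\ge\frac{cr}{n^2}\sum_{i\ne j}h_i(r)h_j(r).$$

For $r\le\tau$ the last sum is at least $\omega^{-2}/2$, since $\max_i\omega h_i(\tau)\le1/2$. Hence

$$\bar\Theta(T)\ge\Theta(x)\big(1+c\,\mathbf 1_{\mathcal A}/n\big).$$

It remains to bound $Z_V(T)$, where $Z_v(r)=\Theta(x+rv)-\bar\Theta(r)$. The derivative $Z'_{\mathcal N}(r)$ is a sum of centered terms indexed by pairs $(i,j)$. Since $\|y\|^{4p-6}$ is locally integrable in the plane, each term has $L^2$ norm at most $Cn^{-2}a_{ij}(r)$, where $a_{ij}(r)=(x_i+x_j+r)^{2p-3}$. Terms with disjoint pairs are independent, so

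$$\mathbb EZ'_{\mathcal N}(r)^2\le\frac C{n^4}\sum_i\Big(\sum_ja_{ij}(r)\Big)^2\le\frac C{n^3}\big(1+(r/\tau)^{2p-3}\big)^2\sum_{i,j}a_{ij}(\tau)^2.$$

Put $\nu=(3-2p)_+/(2-p)<1$. We claim that

$$n^{-2}\sum_{i,j}a_{ij}(\tau)^2\le Cs^{4p-6}\eta^{-2\nu}.$$

For $p\ge3/2$, this is the power mean inequality, because $0\le4p-6\le2p-2$ and $\tau\le Cs$. For $p<3/2$, we have $a_{ij}(\tau)^2\le(h_i(\tau)h_j(\tau))^\nu$, and we apply Jensen's inequality with $\frac1n\sum_ih_i(\tau)=s^{p-2}/\eta$.

Now Eq. (2) and Lemma 2.1(i) yield

$$\mathbb E|Z_V(T)|\le\int_0^\infty\mathbb P(T>r)^{1/2}\big(\mathbb EZ_V'(r)^2\big)^{1/2}dr\le C\eta^{1-\nu}\frac{s^{2p-2}}n.$$

Take $Y=c\,\mathbf 1_{\mathcal A}-n|Z_V(T)|/\Theta(x)$. Then $\mathbb EY\ge c-C\eta^{1-\nu}$, and Young's inequality gives the stated form. □

**Theorem 2.3.** *Let $1<p<2$. With perfect line search and any step-size rule, $\underline{\mathrm{CR}}\ge c\,n^{-q/2}$ almost surely.*

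*Proof.* The function $J(x)=n\Theta(x)/\|x\|_p^{2p-2}$ is homogeneous of degree zero, and $J\asymp\|g\|^2/P^{2/q}$. Thus $c\le J\le Cn$. The $p$-norm does not increase, so Lemma 2.2 gives

$$\mathbb EJ(X')-J(x)\ge J(x)(c-C\eta)/n.$$

By Eq. (3), $\langle J\eta\rangle_t\ge c-o(1)$. Since $q/2>1$,

$$\delta=\eta s^p/P\asymp\eta(J/n)^{q/2}\ge c\,J\eta\,n^{-q/2}.$$

Finally, $\mathbb E\ln(\|X'\|_p/\|x\|_p)\le-c\delta$ by Lemma 2.1(iii), and we apply Eq. (3) again. □

## 3 CONCENTRATION ON FEW COORDINATES

So far we have not used how the samples are ranked. For the upper bound, we must show that selection cannot keep the large coordinates together.

### 3.1 Drift of the Large Coordinates

Let $d_i=\mathbb E[TV_i]$. We estimate these drifts by modifying the objective in two coordinates.

**Lemma 3.1.** *Let $\hat F(x+u)=F(x+u)+D(u_1,u_2)$ be convex, with $D$ of class $C^1$. Assume, for some $0\le a,b\le C$, that*

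$$|D(u)|\le a\|u\|+b\|u\|^p\ \text{ on }\mathbb R^2,\qquad\|\nabla D(u)\|\le a+b\|u\|^{p-1}\ \text{ for }\|u\|\le n^{-1/4}.$$

*Let $\hat T,\hat V$ be computed from $\hat F$ with the same samples. Then, for $i=1,2$,*

$$\big|d_i-\mathbb E[\hat T\hat V_i;\mathcal G]\big|\le C(a+bs^{p-1})\,\omega+O(n^{-\infty}).$$

*Proof.* Put $\Phi_j=F(x+\sigma U^j)$ and

$$\Gamma^2=\sum_i(x_i+\sigma)^{2p-2},\qquad Q=1+\sum_j\Big(\frac{\langle g,U^j\rangle^2}{\|g\|^2}+(U_1^j)^2+(U_2^j)^2\Big).$$

Note that $\Gamma\ge\max(\|g\|,\sqrt n\,\sigma^{p-1})$. We first show that near ties are unlikely: for $j\ne l$, $\varepsilon>0$ and each fixed integer $k$,

$$\mathbb E\big[Q^k;|\Phi_j-\Phi_l|\le\varepsilon\big]\le\frac{C\varepsilon}{\sigma\Gamma}+O(n^{-\infty}),\tag{6}$$

uniformly in $\varepsilon$. We use the standard density estimate by Gaussian integration by parts [8].

Write $U=U^j$, $\beta=g+\sigma^{p-1}U$ and $I=\langle\nabla F(x+\sigma U),\beta\rangle$. The $i$-th term of $I$ has mean

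$$g_i\,\mathbb E\gamma(x_i+\sigma U_i)+\sigma^{p-1}\mathbb E[U_i\gamma(x_i+\sigma U_i)].$$

As a function of $(x_i,\sigma)\in\mathbb R_+^2\setminus\{0\}$, this is positive, continuous and homogeneous of degree $2p-2$. Hence $\mathbb EI\asymp\Gamma^2$.

By Eq. (5), the same term differs from $g_i^2$ by at most $C\sigma^{p-1}(x_i+\sigma)^{p-1}(1+U_i^2)$. The terms are independent, so the Marcinkiewicz–Zygmund inequality bounds each fixed $L^k$ norm of $I-\mathbb EI$ by $C\sigma^{p-1}\Gamma\le C\Gamma^2/\sqrt n$. Thus $I\ge c\Gamma^2$ outside a rare event.

Let $\xi$, with values in $[0,2\varepsilon]$, be a primitive of the indicator of $[\Phi_l-\varepsilon,\Phi_l+\varepsilon]$. Integration by parts in $U$ along the field $\beta$ gives

$$\sigma\,\mathbb E[\xi'(\Phi_j)Q^kI]=\mathbb E\Big[\xi(\Phi_j)\Big(Q^k\big(\langle g,U\rangle+\sigma^{p-1}(\|U\|^2-n)\big)-\langle\nabla Q^k,\beta\rangle\Big)\Big]\le C\varepsilon\Gamma.$$

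This proves Eq. (6).

On $\mathcal G$, Lemma 2.1(i) and convexity in the first two coordinates give $T,\hat T\le C\tau Q^k$ for some fixed $k$. If the two rankings differ, then $|\Phi_j-\Phi_l|\le C(a\sigma+b\sigma^p)Q$ for some $j\ne l$. We split according to the dyadic size of $Q$ and apply Eq. (6) with a higher power of $Q$. Up to $O(n^{-\infty})$, this case contributes at most

$$C\tau(a+b\sigma^{p-1})/\Gamma\le C(a+bs^{p-1})\omega.$$

Suppose now that the rankings agree. Outside a rare event, $\max(T,\hat T)\|(V_1,V_2)\|\le n^{-1/4}$. On $[0,\max(T,\hat T)]$, the slopes of $F$ and $\hat F$ along $V$ then differ by at most $CQ^{k+1}(a+b\tau^{p-1})$. Both slopes increase at rate at least $c/(\omega Q^k)$. Hence

$$|T-\hat T|\le CQ^{2k+1}(a+b\tau^{p-1})\omega,$$

and $\tau\le Cs$ finishes the proof. □

**Lemma 3.2.** *For every step-size and each fixed $z\in(0,1)$:*

*(i) $|d_1|\le C\omega$.*

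*(ii) $d_1\le-(c-Cs^{p-1})\omega$.*

*(iii) If $x_i\ge z$, then $|d_i-x_i^{p-1}d_1|\le C_z(1-x_i)s^{p-1}\omega+O(n^{-\infty})$.*

*Proof.* Let $R$ be a reflection of the plane of the first two coordinates, and let $\hat F(x+u)=F(x+Ru)$. Invariance of the Gaussian law gives $\mathbb E[\hat T\hat V;\mathcal G]=R\,\mathbb E[TV;\mathcal G]$.

(i) Let $R$ change the sign of the first coordinate, and apply Lemma 3.1 with $a=b=2$.

(ii) Let $\hat F$ be obtained by replacing the first term of $F$ by its tangent line at $x_1=1$. Lemma 3.1 applies with $a=0$ and $b=C$. It therefore suffices to prove $\mathbb E[\hat T\hat V_1;\mathcal G]\le-c\omega$.

Fix $\pi$ and let $v=V_1^\pi$. Condition on coordinates $2,\dots,n$ of the samples and on the residuals $U_1^{\pi(j)}-w_jv/\|\mathbf w\|$. Then $v$ is still standard Gaussian. The $\hat F$-value of sample $\pi(j)$ is affine in $v$, with slope $\sigma w_j/\|\mathbf w\|$. Since the weights are nonincreasing, the ranking equals $\pi$ exactly on a half-line $v<v_*$, where $v_*\in[-\infty,\infty]$.

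Let $\hat\psi$ be $\psi$ for the direction $V^\pi$, without its first term. The step $\hat T(v)$ along $V^\pi$ solves

$$\hat\psi(\hat T(v))=\Big(-v-\sum_{i\ge2}g_iV_i^\pi\Big)_+,$$

so it is continuous and nonincreasing in $v$. For any constant $B$, integration by parts gives

$$\int_{-\infty}^{v_*}\hat T(v)\,v\,e^{-v^2/2}dv\le\int_{-\infty}^{v_*}e^{-v^2/2}d\hat T(v)\le-c_B\big(\hat T(-B-1)-\hat T(-B)\big)\mathbf 1_{\{v_*\ge-B\}}.\tag{7}$$

Take $B$ large and $c_1$ small. By Lemma 2.1(ii), with probability at least $c$ the event $\mathcal G$ holds and every direction $V^\pi$ satisfies

$$1\le\zeta\le B,\qquad|v|\le B,\qquad\hat\psi(c_1\tau)\le\|g\|/2.$$

On this event, $\hat T(-B)$ and $\hat T(-B-1)$ lie in $[c_1\tau,C\tau]$, and $\hat\psi$ increases by exactly one between them.

Cover $[c_1\tau,C\tau]$ by $O(\sqrt n)$ consecutive intervals of length $c_2\omega$. The increment of $\hat\psi$ over one interval is a sum of independent nonnegative terms. Since $p-2>-1$, we have $\mathbb E[\mathcal N_i^2|x_i+r\mathcal N_i|^{p-2}]\le Ch_i(r)$. The mean increment is therefore at most $Cc_2$, which is below $1/8$ for small $c_2$.

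Outside a rare event, each term is at most $C\omega^{p-1}|V_i^\pi|^p\le n^{-(p-1)/2}$. Chernoff's bound, applied to the truncated terms, shows that all increments are at most $1/3$ outside a rare event.

Thus, with probability at least $c$, we have $\hat T(-B-1)-\hat T(-B)\ge c_2\omega$ for every $\pi$, and $v_*\ge-B$ for the ranking that actually occurs. Take expectations on $\mathcal G$ in Eq. (7) and sum over $\pi$.

(iii) Relabel so that $i=2$, and let $R$ be the reflection fixing $(g_1,g_2)=(1,x_2^{p-1})$. It depends smoothly on $x_2\in[z,1]$. At $x_2=1$ it swaps the two coordinates, so $D\equiv0$ there.

For $\|u\|\le z/2$, the function $D$ is smooth in $(u,x_2)$, and $D$ and $\nabla D$ vanish at $u=0$. Hence $\|\nabla D(u)\|\le C_z(1-x_2)\|u\|$ in this range. For $\|u\|\ge z/2$, we have $|\partial D/\partial x_2|\le C_z\|u\|^p$. Lemma 3.1 thus applies with $a=0$ and $b=C_z(1-x_2)$. It bounds the component of $(d_1,d_2)$ orthogonal to $(1,x_2^{p-1})$, as required. □

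### 3.2 A Potential Function

For small $s$, Lemma 3.2 says that a coordinate slightly below the largest one falls further behind. We now turn this into a bound on $P$.

**Lemma 3.3.** *For each integer $m\ge4$, there are a constant $P_0$, independent of $n$, and a bounded function $H$, homogeneous of degree zero, such that for all $x$ and $\sigma$,*

$$\mathbb EH(X')-H(x)\le-c\tau^2\mathbf 1_{\{P\ge P_0\}}+Cn^{-m/p}.$$

*Proof.* The function $H$ will be $O(\ln n)$. We may therefore restrict all expectations to the event $\|TV\|_\infty\le n^{-1/3}$, whose complement is rare. Put $y=X'/X'_1$ and

$$\Delta_i=y_i-x_i=\frac{T(V_i-x_iV_1)}{1+TV_1}.$$

By Lemma 2.1, for $i\ge2$ and each fixed $k$,

$$|\mathbb E\Delta_i-d_i+x_id_1|\le C_0\tau^2,\qquad\mathbb E\Delta_i^2\ge c_0\tau^2,\qquad\mathbb E|\Delta_i|^k\le C\tau^k.\tag{8}$$

Moreover, $\ln(\|y\|_p^p/P)\le-c\delta\mathbf 1_{\mathcal A}-p\ln(1+TV_1)$. With Lemma 3.2(i), this gives

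$$\mathbb E\ln(\|y\|_p^p/P)\le-c\delta+C\omega.\tag{9}$$

Recall that $\delta/\omega=\|g\|^2/P$, and fix a large constant $A_1$. In the pointwise bound preceding Eq. (9), replace $\delta$ by $A_1\omega$ if $\|g\|^2\ge A_1P$, and by zero otherwise. The result is a variable $\Delta_P\ge\ln(\|y\|_p^p/P)$ with

$$\mathbb E|\Delta_P|^k\le C\tau^k,\qquad\mathbb E\Delta_P\le C\omega,\qquad\mathbb E\Delta_P\le-\omega\ \text{ if }\|g\|^2\ge A_1P.\tag{10}$$

*Step 1: construction.* Fix $z<1/4$ with $(2z)^{p-2}\ge2A_1$. Choose a $C^3$ function $\rho$ on $[0,2]$ such that

$$\rho(u)=(u-z)_+^m\ \text{ for }u\le2z,\qquad\rho'>0\ \text{ on }(z,2],\qquad\rho''(1)=-A_2\rho'(1),$$

where $A_2$ is large compared with $C_0/c_0$. The sum $K(x)=\sum_i\rho(|x_i|)$ is a smoothed count of the large coordinates, and $\rho(1)\le K\le CP$. Let

$$\ell=\ln\frac{\rho(2z)P}{2K}.$$

If $\ell\ge0$, at most $P/2$ coordinates exceed $2z$. The other coordinates then carry at least half of $P$, so $\|g\|^2\ge A_1P$.

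Choose a $C^3$ function $\chi$ with $\chi(u)=u_+^m$ for $u$ below some positive constant, $0<\chi'\le1$ on $(0,\infty)$, and $\chi'=1$ on $[1,\infty)$. For a small constant $\epsilon>0$, define

$$L_0=\ln K+\chi(\ell),\qquad\vartheta=\Theta^{m/(2p-2)}\asymp s^m,\qquad L=L_0-\epsilon\vartheta.$$

We use these formulas without renormalizing for all vectors with sup norm in $[1,2]$. The function $L_0$ is nondecreasing in both $K$ and $P$, and $|L-\ln P|\le C$.

Since $u\rho'(u)\ge c\rho(u)$ and $\vartheta\le C$, we can fix $\epsilon$ so that, on this set of vectors,

$$\langle x,\nabla L(x)\rangle\ge c.\tag{11}$$

In particular, $L(X'/\|X'\|_\infty)\le L(y)$.

Lemma 2.2 and Bernoulli's inequality give

$$\vartheta(y)\ge\vartheta(x)\Big(1+\frac{mY}{(2p-2)n}\Big)(1+TV_1)^{-m}.$$

We have $|d_1|\le C\eta/n$, $\mathbb E|YTV_1|\le Cn^{-1/3}$ and $\eta^2/n=\tau^2/s^2$. Therefore

$$\mathbb E[\vartheta(y)-\vartheta(x)]\ge\vartheta(x)\frac{c-C\eta^2}n\ge\frac{cs^m}n-C\tau^2s^{m-2}.\tag{12}$$

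*Step 2: the case $s\le s_0$, for a small constant $s_0$.* For $x_i\ge z$, we have $x_i^{p-1}-x_i\ge c(1-x_i)$. Lemma 3.2 and Eq. (8) give

$$\mathbb E\Delta_i\le-c(1-x_i)\omega+2C_0\tau^2.$$

If $i\ge2$ and $x_i$ lies in a small fixed neighborhood of $1$, Taylor's formula and the choice of $A_2$ give $\mathbb E[\rho(y_i)-\rho(x_i)]\le-c\tau^2$.

Outside that neighborhood, put $u=(x_i-z)_+$. The expected change of $\rho$ is then at most

$$-c\omega u^{m-1}+C\tau^2u^{m-2}+C\tau^m\le-c'\omega u^{m-1}+C'\tau^2s^{m-2}.\tag{13}$$

To check this inequality, use $\tau^2\le Cs\omega$ and $\tau\le Cs$, and distinguish whether $u$ exceeds a large multiple of $s$.

Coordinates below $z/2$ contribute nothing, and there are at most $CP$ others. Since $\omega\ge c\tau^2$, summation gives

$$\mathbb E[K(y)-K(x)]\le-c\tau^2(K-\rho(1))+C\tau^2s^{m-2}P.\tag{14}$$

The same count shows that $K(y)-K(x)$ has $L^k$ norm at most $C\tau P$ and absolute value at most $Cn^{-1/3}P$.

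Put $\Delta_K=\ln(K(y)/K(x))$ and $\Delta_\ell=\Delta_P-\Delta_K$. By monotonicity,

$$L_0(y)-L_0(x)\le\Delta_K+\chi(\ell+\Delta_\ell)-\chi(\ell).$$

If $\ell\ge2$, then $\ell+\Delta_\ell\ge1$. The right side equals $\Delta_P$, and its mean is at most $-\omega$.

If $\ell\le2$, then $P\le CK$, so $\mathbb E|\Delta_\ell|^k\le C\tau^k$. The right side is at most

$$(1-\chi'(\ell))\Delta_K+\chi'(\ell)\Delta_P+C\ell_+^{m-2}\Delta_\ell^2+C|\Delta_\ell|^m.$$

We bound $\mathbb E\Delta_K$ by Eq. (14) divided by $K$. Whenever $\chi'(\ell)>0$, Eq. (10) gives $\mathbb E\Delta_P\le-\omega$. Since $\chi'(\ell)\ge c\ell_+^{m-1}$, Eq. (13) with $u=\ell_+$ absorbs the last two terms. The mean is thus at most

$$-c\tau^2(1-\chi'(\ell))\big(1-\rho(1)/K\big)-c\,\omega\chi'(\ell)+C\tau^2s^{m-2}.$$

Choose $P_0$ so that $P\ge P_0$ and $\ell\le2$ imply $K\ge2\rho(1)$. Adding Eq. (12), we obtain in both cases

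$$\mathbb E[L(y)-L(x)]\le-c\tau^2\mathbf 1_{\{P\ge P_0\}}+C\tau^2s^{m-2}.$$

If $P\ge P_0$ and $s_0$ is small, the first term absorbs the second. If $P<P_0$, then $s\le Cn^{-1/p}$, and the second term is at most $Cn^{-m/p}$.

*Step 3: the case $s>s_0$.* Lemma 3.2 still gives $\mathbb E\Delta_i\le C\omega$ for $x_i\ge z$. The expansions of Step 2 therefore give $\mathbb E[L_0(y)-L_0(x)]\le C\omega$. Using Eq. (12) and $\omega\le C\tau/\sqrt n$, we get

$$\mathbb E[L(y)-L(x)]\le-c/n+C\tau^2.\tag{15}$$

This is at most $-c\tau^2$ unless $\tau\ge c'/\sqrt n$. In that remaining case, we claim that

$$\mathbb P\big(L(y)\le L(x)-c\tau\big)\ge c.\tag{16}$$

The first coordinate vector has inner product $1/\|g\|\le C/\sqrt n$ with $g/\|g\|$. Hence, with probability at least $c$, all samples satisfy both $U_1^j\ge1$ and $\langle g,U^j\rangle\le-\|g\|$. Then $V_1\ge1$ and $\zeta\ge1$. By Lemma 2.1 and Markov's inequality, on a subevent of probability at least $c$ we also have

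$$c\tau\le T\le C\tau,\qquad|Y|\le C,\qquad\|V\|^2\le Cn,\qquad|\langle\nabla K(x),V\rangle|\le C\sqrt n.$$

On this subevent, $K(X')\le K(x)+C$ and $\vartheta(X')\ge\vartheta(x)-C/n$, while the $p$-norm does not increase. The function $e^{L_0}$ is $C$-Lipschitz in $K$, and $e^{L_0}\ge cP\ge cn$. So $L(X')\le L(x)+C/n$. By Eq. (11), dividing $X'$ by $1+TV_1$ lowers $L$ by at least $c\tau$. This proves Eq. (16).

*Step 4: conclusion.* Choose $u_0=\ln n-C$ so that $s>s_0$ implies $L\ge u_0+1$. Define a concave increasing function $\Xi$ by

$$\Xi(0)=0,\qquad\Xi'(u)=\min\big(1,e^{-A_3(u-u_0)}\big),$$

and set $H(x)=\Xi(L(x/\|x\|_\infty))$. Since $L\le\ln n+C$, we have $c\le\Xi'(L)\le1$ for each fixed $A_3$. By concavity, the drift bounds proved for $L$ carry over to $H$.

In the remaining case of Step 3, Eq. (16) gives an additional gain from the curvature of $\Xi$. With Eq. (15), the expected change of $H$ is at most $\Xi'(L)(C-cA_3)\tau^2$. A large constant $A_3$ completes the proof. □

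### 3.3 Order of the Convergence Rate

**Theorem 3.4.** *Let $1<p<2$ and fix $\lambda$ and $\mathbf w$. There are constants $c,C,P_0,n_0$ such that, for every $n\ge n_0$, every $X_0\ne0$ and every step-size rule, the ES with perfect line search on $\|\cdot\|_p$ satisfies almost surely*

$$c\,n^{-q/2}\le\underline{\mathrm{CR}}\le\overline{\mathrm{CR}}\le C\,n^{-q/2}.$$

*Moreover, the iterations with $\|X_t\|_p^p\ge P_0\|X_t\|_\infty^p$ have upper density at most $Cn^{-q}$.*

*Proof.* The lower bound is Theorem 2.3. Apply Lemma 3.3 with $m/p\ge q+2/(p-1)$. Since $\tau^2\ge n^{-2/(p-1)}$, Eq. (3) gives

$$\langle\mathbf 1_{\{P\ge P_0\}}\rangle_t\le Cn^{-q}+o(1),$$

which is the last assertion.

The function $\ln P$ is bounded, and its next value is at most $\ln\|y\|_p^p$. Eqs. (3) and (9) therefore give $\langle\delta\rangle_t\le C_1\langle\omega\rangle_t+o(1)$. We have $\omega\le\delta/(2C_1)$ unless $\|g\|^2\le2C_1P$. Hence

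$$\langle\omega\rangle_t\le2\big\langle\omega\,\mathbf 1_{\{\|g\|^2\le2C_1P\}}\big\rangle_t+o(1).$$

Iterations with $P\ge P_0$ contribute at most $Cn^{-q}+o(1)$ to the right side. At the other iterations counted there, $\|g\|\le C$. This implies $s\le Cn^{-1/(2p-2)}$ and

$$\omega\le\tau\le Cs/\sqrt n\le Cn^{-q/2}.$$

Thus $\langle\omega\rangle_t\le Cn^{-q/2}+o(1)$.

Finally, outside a rare event, $\ln\|X'\|_\infty\ge\ln(1+TV_1)\ge TV_1-(TV_1)^2$. The rare event is controlled by the second moment bound at the start of Section 2. Lemma 3.2(i) then gives $\mathbb E\ln\|X'\|_\infty\ge-C\omega$. Eq. (3), applied to $-\ln\|\cdot\|_\infty$, proves the upper bound. □

For $\lambda=1$, the algorithm is Random Pursuit with each step skipped on an independent fair coin toss. The order $n^{-q/2}$ therefore also holds for Random Pursuit with a full line search.

## 4 COMPARISON WITH LEARNING RATE ONE

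Without line search, we follow the Euclidean distance to the optimum instead of the objective value. This idea comes from subgradient methods and their gradient-free versions [7].

**Theorem 4.1.** *Let $1<p<2$ and $w_1>w_\lambda$, which holds whenever $\mu<\lambda$. For a small constant $a>0$, let $\alpha=an^{-1/2-1/p}$. The ES with $\kappa=1$ and $\sigma_t=\alpha\|X_t\|$ satisfies $\underline{\mathrm{CR}}\ge c\,n^{-2/p}$ almost surely.*

*Proof.* Normalize $\|x\|=1$, so that $\|x\|_p\ge1$. Write a sample as $U=\xi x+U^\perp$ with $U^\perp\perp x$. Let $R=R(\xi)=\|x+\alpha U\|_p$, and let $G$ be the distribution function of $R$.

Given $U$, the expected weight of this sample is $\Omega(G(R))$, where

$$\Omega(u)=\sum_jw_j\binom{\lambda-1}{j-1}u^{j-1}(1-u)^{\lambda-j}.$$

The assumption on the weights gives $\Omega'<0$ on $(0,1)$. Pairing $\xi$ with $-\xi$, we obtain

$$\mathbb E\langle x,S\rangle=-\lambda\,\mathbb E\Big[|\xi|\big(\Omega(G(R(\xi)))-\Omega(G(R(-\xi)))\big);\ \xi<0\Big].$$

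Outside a rare event, $\alpha\|U^\perp\|_p\le1/8$ and $\alpha|\xi|\le1/2$. The convex function $b\mapsto\|bx+\alpha U^\perp\|_p$ then has slope at least $1/2$ for $b\ge1/2$. Hence $R(-\xi)\ge R(\xi)+\alpha|\xi|$ for $\xi<0$, and the integrand above is nonnegative.

Let $\mathcal E$ be the event that these two bounds hold, that $\xi\le-1$, and that $0.01\le G(R)\le0.99$. Its probability is at least $0.1$. Let $(\tilde R,\tilde{\mathcal E})$ be an independent copy. Since $\Omega'\le-c$ on $[0.01,0.99]$,

$$\Omega(G(R))-\Omega(G(R+\alpha))\ge c\,\mathbb P\big(R\le\tilde R\le R+\alpha,\ \tilde{\mathcal E}\mid R\big).$$

By symmetry between the two copies,

$$\mathbb E\langle x,S\rangle\le-c\,\mathbb P\big(|R-\tilde R|\le\alpha,\ \mathcal E,\ \tilde{\mathcal E}\big)+O(n^{-\infty}).$$

The variable $R$ is an $\alpha n^{1/p-1/2}$-Lipschitz function of $U$. By Gaussian concentration, its values on $\mathcal E$ are covered by $Cn^{1/p-1/2}$ disjoint intervals of length $\alpha$. The Cauchy–Schwarz inequality bounds the last probability below by $cn^{1/2-1/p}$.

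Now $\ln\|X'\|\le\alpha\langle x,S\rangle+\alpha^2\|S\|^2/2$. The right side has bounded variance and mean at most $-(ca-Ca^2)n^{-2/p}$. Take $a$ small and apply the strong law for martingales. □

**Corollary 4.2.** *Let $1<p<2$ and $w_1>w_\lambda$. Whatever its step-size rule, the ES with cost-free perfect line search is slower than the ES of Theorem 4.1 by a factor of at least*

$$c\,n^{q/2-2/p}=c\,n^{(2-p)^2/(2p(p-1))}.$$

This follows from Theorems 3.4 and 4.1. No such loss occurs for $p\ge2$.

**Theorem 4.3.** *Let $p\ge2$. With perfect line search and any step-size rule, $c/n\le\underline{\mathrm{CR}}\le\overline{\mathrm{CR}}\le C/n$ almost surely. No learning rate rule achieves a larger order.*

*Proof.* The upper bound was shown in Section 2. For $r\ge0$, Taylor's formula gives $F(x+rV)\le F(x)-r\|g\|\zeta+B$, where $B\ge0$ and

$$\mathbb EB\le Cr\Big(r\sum_i|x_i|^{p-2}+nr^{p-1}\Big).$$

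Take $r=a\|x\|_p^p/(n\|g\|)$ with $0<a\le1$. Chebyshev's sum inequality gives $r\sum_i|x_i|^{p-2}\le a\|g\|$. The power mean inequality gives $r\le as/\sqrt n$, and so $nr^{p-1}\le a\|g\|$. Thus $\mathbb EB\le Car\|g\|$.

For small $a$, both $\zeta\ge1$ and $B\le r\|g\|/2$ hold with probability at least $c$. On this event the line search reduces $F$ by at least $cF(x)/n$, and it never increases $F$. Eq. (3) concludes the proof. □

## 5 SUMMARY AND DISCUSSION

We determined the order in the dimension of the convergence rate with perfect line search on every $p$-norm with $1<p<\infty$. For $p\ge2$, the line search is optimal up to a constant. For $p<2$, it is polynomially slower than leaving the learning rate at one, and no step-size rule repairs this. The line search fixes the length of the mean shift, and for $p<2$ that length drives the mean toward the most strongly curved parts of the level sets.

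The results have several limits. The constants depend strongly on $\lambda$, so populations that grow with $n$ are not covered. We have not estimated the dimension or the number of iterations from which the effect becomes visible. As in [4], the step-size in Theorem 4.1 uses the distance to the optimum. We do not claim that $n^{-2/p}$ is the best order for $\kappa=1$, so the true loss may exceed the bound in Corollary 4.2. The endpoints $p=1$ and $p=\infty$, and the effect of covariance matrix adaptation, remain open.
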